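# The Finite File Size Penalty of Decentralized Coded Caching with Uncoded Placement and a Fixed Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized coded caching with uncoded placement, each user independently draws its cache from a cache content base. The optimal load is known when the number $F$ of packets per file goes to infinity, and the base of Jin, Cui, Liu and Caire comes within $O(1/\ln F)$ of it. In this paper, we ask how small this penalty can be for the best base. We fix $L\ge3$ users, $N\ge L$ files and a normalized cache size $M/N\in(0,1)$. We first show that the penalty is $\Omega(1/F)$ for every base and every delivery procedure. We then give explicit bases with penalty $O((\ln F)^{L-1}/F)$, and $O(1/F)$ when $M/N$ is a fraction with a prime power denominator. In contrast, under any delivery, the penalty is $\Omega(1/\sqrt F)$ for Maddah-Ali–Niesen's random placement and $\Omega(1/\ln F)$ for Jin *et al.*'s base. Finally, among bases that treat all files alike, we show that binary affine hyperplanes ($M/N=1/2$) and projective hyperplanes ($M/N$ just below $1/r$, for a prime power $r\ge3$) attain the optimal coefficient of $1/F$. This holds for every $L$ under the standard XOR delivery, and for $L=3$ under arbitrary delivery.

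**Keywords.** Coded caching, decentralized placement, cache content base, finite file size, second-order analysis.

## I. Introduction

Coded caching [1] uses memory at the end users to relieve a shared link during peak hours. The caches are filled before the requests are known, and the server later sends coded messages that serve several users at once. In a decentralized scheme, the users fill their caches independently and need not know how many of them will be active. Maddah-Ali and Niesen [2] let each user store a random subset of the packets. For $L$ users, $N\ge L$ files and caches of $M$ files, their load tends to

$$R_\infty\triangleq\sum_{i=1}^{L}(1-M/N)^i \tag{1}$$

as the number $F$ of packets per file grows. Yu *et al.* [3] proved that no decentralized scheme with uncoded placement does better.

In practice $F$ is limited, and Shanmugam *et al.* [4] showed that random placement may then lose most of its gain. In response, Jin *et al.* [5] introduced the *cache content base*, a designed collection of cache contents from which each user draws one. Their base consists of the $K$ caches of the centralized scheme of [1]. For fixed $L$, they proved that its load is $R_\infty+O(1/K)$, which is $R_\infty+O(1/\ln F)$ [5, Lemmas 4 and 6].

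Later work took several directions. Wan *et al.* [6] improved the delivery for finite $F$, using the infinite file size load as their outer bound. Chen *et al.* [7] built bases from other centralized schemes, with some coordination, to reach a large target gain. Malik *et al.* [8] found the optimal load when the number of cache contents, rather than the number of packets, is limited. Wei and Ulukus [9] went below $R_\infty$ by coding the placement. Recently, Tuninetti [10] obtained the centralized load for a known number of active users, with a coded placement that restricts polynomials to hyperplanes.

To our knowledge, the following question has not been addressed. *Among all uncoded cache content bases on $F$ packets, how close can the load come to $R_\infty$, and which base is best?* We call the excess over $R_\infty$ the *penalty*, and study it for fixed $L\ge3$ as $F$ grows. Our contributions are as follows, where $p\triangleq M/N$.

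- We prove that every base has penalty at least $p^2(1-p)^2/F$, under any delivery procedure.
- We propose an affine base with penalty $O((\ln F)^{L-1}/F)$ for every $p$, and $O(1/F)$ when $p$ is a fraction with a prime power denominator. The base does not depend on $L$, and it uses the XOR delivery of [2].
- We show that no delivery procedure can match this rate with the random placements of [2] or [5].
- For bases that treat all files alike, we bound the coefficient of $1/F$ from below when $p=1/2$ or $p\le1/3$, for every $L$ under XOR delivery and for $L=3$ under arbitrary delivery. Binary affine hyperplanes and projective hyperplanes meet these bounds at their respective cache sizes and file sizes.
- For the same class of bases, we show that the coefficient grows exponentially with $L$, for every $p$ and any delivery.

We make no claim about the regime in which $L$ grows with $F$, or about the coordinated sequential scheme of [5].

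Several ingredients are classical. Our converses start from the index coding bound of [3], [11], and use ideas from the Welch bound [12] and the linear programming method [13]. The affine base is the hash family of Carter and Wegman [14], analyzed as one analyzes lattice rules [15]. Hyperplanes and projective geometries have been used for centralized placement in [16]–[18].

## II. Problem Setting

A server holds $N$ independent, uniformly distributed files $W_1,\dots,W_N$ of equal length, and broadcasts without error to the users $\mathcal L\triangleq\{1,\dots,L\}$, where $L\le N$. Let $p=M/N\in(0,1)$ and $q\triangleq1-p$.

Each file is split into packets indexed by a set $\mathcal X$ with $|\mathcal X|\le F$. Packet $x$ holds a fraction $\mu_x$ of the file, and $\mu(A)\triangleq\sum_{x\in A}\mu_x$. Our constructions use equal packets, while our converses allow unequal ones.

A *cache content* is a tuple $(A^1,\dots,A^N)$ of subsets of $\mathcal X$ with $\sum_n\mu(A^n)\le M$, where $A^n$ lists the stored packets of $W_n$. A *base* is a probability distribution on cache contents. It is *symmetric* if $A^1=\dots=A^N$ always holds, as in [5]. In the placement phase, the users draw their contents independently from the base.

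In the delivery phase, user $l$ requests $W_{d_l}$. Knowing all contents and requests, the server sends a message from which every user must decode its file without error. The load is the message length divided by the file length. We consider two delivery procedures.

- *Optimal delivery* may use any encoding. It may be nonlinear, and it may split the packets, which can be arbitrarily long.
- *XOR delivery* is the procedure of [2]. Let $W_{n,J}$ be the part of $W_n$ stored by exactly the users in $J$. For each nonempty $U\subseteq\mathcal L$, the server sends $\bigoplus_{l\in U}W_{d_l,U\setminus\{l\}}$, padding the shorter terms with zeros.

As in [5], we take the worst case over the requests and then average over the placement. Subtracting $R_\infty$ gives the penalty of the base, denoted by $\Delta_{\rm o}$ under optimal delivery and by $\Delta_{\rm x}$ under XOR delivery. Clearly $\Delta_{\rm o}\le\Delta_{\rm x}$. Let $\Delta^*(F)$ be the infimum of $\Delta_{\rm o}$ over all bases with at most $F$ packets per file.

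The constants written as $C$ or hidden in $O(\cdot)$ depend only on $L$ and $p$, unless a field size $r$ is also fixed. In the lower bounds, they are uniform for $p$ in a compact subset of $(0,1)$.

## III. Proposed Cache Content Bases

In this section, we present two symmetric bases. Throughout, $r$ is a prime power.

### A. Affine Base

Let $\mathcal X=\mathbb F_r^D$, so that $F=r^D$, and fix $I\subset\mathbb F_r$ with $|I|=pr$. Each user draws $v\in\mathbb F_r^D\setminus\{0\}$ and $c\in\mathbb F_r$ uniformly and independently, and stores the packets

$$A_{v,c}\triangleq\{x\in\mathcal X:\langle v,x\rangle+c\in I\}$$

of every file. Each content has size $p$, and each packet is stored with probability $p$. We call the case $r=2$ the *binary affine base*.

**Example 1 (Affine Base).** For $r=2$ and $D=3$, the contents are the 14 planes of $\mathbb F_2^3$, on 8 packets. For $r=7$, $D=1$ and $I=\{1,2,3\}$, they are the three-term arithmetic progressions modulo 7.

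When the users' vectors $v$ are linearly independent, all terms of each XOR have exactly the same length, and the load equals $R_\infty$. For fixed $r$, this fails only with probability $O(1/F)$.

### B. Projective Base

Let $\mathcal X$ be the set of one-dimensional subspaces of $\mathbb F_r^D$, with $D\ge2$. Each user draws $v\ne0$ uniformly and stores the points $x$ with $\langle v,x\rangle=0$. There are $F$ distinct contents, and

$$F=\frac{r^D-1}{r-1},\qquad p=\frac1r-\frac1{rF}. \tag{2}$$

Again, each packet is stored with probability $p$.

## IV. Preliminaries

Let $B_l^n$ be the set of packets of $W_n$ that user $l$ does not store, and let $m_S^n\triangleq\mu(\bigcap_{l\in S}B_l^n)$. For an ordering $\pi$ of the users, let $\pi[i]$ be the set of its first $i$ users. The following bound is known [3], [11].

**Lemma 1 (Index Coding Bound).** *For any cache contents, any ordering $\pi$ and any distinct files $n_1,\dots,n_L$, the worst-case load under any delivery is at least $\sum_{i=1}^Lm^{n_i}_{\pi[i]}$.*

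*Proof:* See Appendix A.

In the rest of this section, the base is symmetric and we drop the index $n$. Let $w_J$ be the fraction of a file stored by exactly the users in $J$. Define

$$f_l(x)\triangleq\mathbf 1[x\in B_l]-q,\qquad k_S\triangleq\sum_x\mu_x\prod_{l\in S}f_l(x),\qquad k_\emptyset=1 .$$

The indicators of missing and storing a packet are $q+f_l$ and $p-f_l$. Expanding their products gives

$$m_S=\sum_{S'\subseteq S}q^{|S\setminus S'|}k_{S'},\qquad w_J=\sum_{S\subseteq\mathcal L}(-1)^{|S\cap J|}p^{|J\setminus S|}q^{L-|J\cup S|}k_S. \tag{3}$$

Let $T_\pi\triangleq\sum_im_{\pi[i]}$, let $\bar T$ be its average over all orderings, and set

$$\Psi_{\rm o}\triangleq\max_\pi T_\pi-\bar T,\qquad \Psi_{\rm x}\triangleq\sum_{U\ne\emptyset}\max_{l\in U}w_{U\setminus\{l\}}-\bar T .$$

With $b_x\triangleq\Pr[x\in B_1]$, Jensen's inequality and the memory constraint give $\mathbb E[m_S]=\sum_x\mu_xb_x^{|S|}\ge q^{|S|}$. Hence $\mathbb E[\bar T]\ge R_\infty$, with equality for both proposed bases. By the definition of XOR delivery and by Lemma 1,

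$$\Delta_{\rm x}=\mathbb E[\bar T]-R_\infty+\mathbb E[\Psi_{\rm x}],\qquad \Delta_{\rm o}\ge\mathbb E[\bar T]-R_\infty+\mathbb E[\Psi_{\rm o}]. \tag{4}$$

For $1\le s\le L-1$, define

$$\omega_s\triangleq\sum_{i=s}^{L-1}q^{i-s}=\frac{1-q^{L-s}}p,\qquad \beta_s\triangleq\sum_{i=s}^{L-1}q^{i-s}\frac{\binom is}{\binom Ls},\qquad \eta_s\triangleq\frac{\omega_s}2-\beta_s .$$

Let $\mathbf k\triangleq(k_S)_{0<|S|<L}$, and let $\mathbf e_S$ denote the coordinate vectors.

**Lemma 2 (Load as a Function of the Moments).** *Through (3), $\Psi_{\rm o}$ and $\Psi_{\rm x}$ are maxima of finitely many linear forms in $\mathbf k$, and $\Psi_{\rm x}\ge\Psi_{\rm o}\ge0$ for every real vector $\mathbf k$. For $|S|=s$,*

$$\Psi_{\rm o}(\theta\mathbf e_S)=\frac{\omega_s}2|\theta|+\eta_s\theta,\qquad \Psi_{\rm x}(\theta\mathbf e_S)=\frac{(2^s-1)\omega_s}2|\theta|+\eta_s\theta. \tag{5}$$

*Moreover, $\binom Ls^{-1}\le\beta_s\le\omega_s/(s+1)$, so that $0\le\eta_s<\omega_s/2$.*

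*Proof:* See Appendix A.

In particular, both functions are subadditive and Lipschitz. The next lemma is our main converse tool. It reduces the optimization over all symmetric bases to inequalities in one real variable. Let $I_s$ be the interval of all $\theta$ such that $p^aq^{s-a}+(-1)^a\theta\ge0$ for $0\le a\le s$. Taking $a=0,1,s-1,s$ shows that every $\theta\in I_s$ satisfies

$$-q^s\le\theta\le pq^{s-1},\qquad -p^s\le(-1)^s\theta\le p^{s-1}q. \tag{6}$$

**Lemma 3 (Polynomial Bound).** *Let $L\ge3$ and $\Psi\in\{\Psi_{\rm o},\Psi_{\rm x}\}$. For $2\le s\le L-1$, fix $\lambda_s\ge0$ and $\rho_s\in\mathbb R$, and set $P(z)\triangleq\sum_s\binom Ls\lambda_sz^s$ and $Q(z)\triangleq\sum_s\binom Ls\rho_sz^s$. Suppose that*

*(a) $\lambda_s\theta^2+\rho_s\theta^3\le\Psi(\theta\mathbf e_S)$ for $|S|=s$ and $\theta\in I_s$;*

*(b) $P(z)\ge0$ for $-pq\le z\le0$;*

*(c) $Q(z)\ge0$ for $|z|\le\max\{p,q\}^3$.*

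*Then every symmetric base with at most $F$ packets satisfies*

$$\mathbb E[\bar T]-R_\infty+\mathbb E[\Psi]\ge\frac{P(pq)}F-O(F^{-5/4}),$$

*where the implied constant also depends on a bound for the $\lambda_s$ and $|\rho_s|$.*

*Proof:* See Appendix B.

We shall use the two polynomials

$$G(y)\triangleq\frac12\sum_{s=2}^{L-1}\binom Ls(2^s-1)\omega_sy^s,\qquad H(y)\triangleq\sum_{s=2}^{L-1}\binom Ls\eta_sy^s .$$

## V. Order of the Penalty

In this section, we first bound the penalty from below and above. We then compare with the existing placements.

### A. Lower and Upper Bounds

**Theorem 1 (Penalty of Any Base).** *For $N\ge L\ge3$, every base with at most $F$ packets, symmetric or not, satisfies $\Delta_{\rm o}\ge p^2q^2/F$.*

*Proof:* See Appendix C.

Let $\chi$ be a nontrivial additive character of $\mathbb F_r$, and let $\Lambda\triangleq\frac1r\sum_{\xi\ne0}\left|\sum_{z\in I}\chi(\xi z)\right|$.

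**Theorem 2 (Penalty of the Affine Base).** *For all $N\ge L$, the affine base satisfies*

$$\Delta_{\rm x}\le\frac{G(\Lambda)}{F-1}\le\frac{(1+2\Lambda)^L}{2p(F-1)} .$$

*We always have $\Lambda\le\sqrt{(r-1)pq}$. If $r$ is an odd prime and $I$ is an interval, then $\Lambda\le\ln r$.*

*Proof:* See Appendix D.

**Corollary 1 (Optimal Convergence Rate).** *Fix $N\ge L\ge3$ and $p\in(0,1)$. As $F\to\infty$,*

$$\frac{p^2q^2}F\le\Delta^*(F)\le O\!\left(\frac{(\ln F)^{L-1}}F\right).$$

*If $p$ is a fraction with a prime power denominator, then $\Delta^*(F)=\Theta(1/F)$.*

*Proof:* See Appendix D.

Corollary 1 shows that the smallest file size that brings the load within $\varepsilon$ of $R_\infty$ is $\varepsilon^{-1+o(1)}$. For $L\le2$, the sum defining $G$ is empty and the affine base has no penalty. The condition $L\ge3$ in Theorem 1 is therefore necessary.

### B. Comparison with Existing Placements

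**Theorem 3 (Penalties of Existing Placements).** *Let $N\ge L\ge3$.*

*(i) Suppose each user stores a uniformly random subset of $pF$ packets of each file, as in [2]. For fixed $p$, we have $\liminf_{F\to\infty}\sqrt F\,\Delta_{\rm o}\ge pq/\sqrt\pi$.*

*(ii) Suppose each user draws uniformly from the base of [5], with $K$ contents and $F=\binom K{pK}$. Then $\Delta_{\rm o}\ge pq/K\ge p^2q\ln(1/p)/\ln F$.*

*Proof:* See Appendix C.

Theorem 3 holds under optimal delivery, so the slow convergence is caused by the placement itself. It also shows that the $O(1/\ln F)$ bound of [5] is tight for that base.

**Example 2 (Required File Size).** Let $L=4$ and $p=1/2$, as in the asymptotic experiments of [5]. The binary affine base has $G(\Lambda)=41/8$, so 1024 packets give a penalty below $0.0051$. For the same penalty, the base of [5] needs $K\ge50$, that is, more than $10^{14}$ packets, whatever the delivery.

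## VI. Coefficient of the Penalty

In this section, we study the coefficient of $1/F$ among symmetric bases.

### A. XOR Delivery

Let $\sigma_s\triangleq\frac12(2^s-1)\omega_s+(-1)^s\eta_s$, and define

$$\Gamma_L(p)\triangleq\begin{cases}2^L-2\left(\frac32\right)^L+1-\frac L2+\frac L{2^L},&p=\frac12,\\[4pt] \sum_{s=2}^{L-1}\binom Ls\sigma_s\,pq^{s-1},&0<p\le\frac13.\end{cases}$$

**Theorem 4 (Optimal Bases under XOR Delivery).** *Let $N\ge L\ge3$.*

*(i) If $p=1/2$ or $p\le1/3$, every symmetric base with at most $F$ packets satisfies $\Delta_{\rm x}\ge\Gamma_L(p)/F-O(F^{-5/4})$.*

*(ii) The binary affine base satisfies $\Delta_{\rm x}\le\Gamma_L(1/2)/(F-1)$. For fixed $r\ge3$, with $F$ and $p$ as in (2), the projective base satisfies $\Delta_{\rm x}\le\Gamma_L(p)/F+O(F^{-2})$.*

*Proof:* See Appendix E.

Neither base depends on $L$. Thus, at its own cache size and file size, each one attains the optimal coefficient for all $L\ge3$ simultaneously.

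### B. Optimal Delivery

**Theorem 5 (Optimal Bases for Three Users).** *Let $N\ge L=3$.*

*(i) Every symmetric base with at most $F$ packets satisfies*

$$\Delta_{\rm o}\ge\begin{cases}\dfrac3{8F}-O(F^{-5/4}),&p=\frac12,\\[8pt] \dfrac{2pq}F-O(F^{-5/4}),&p\le\frac13.\end{cases}$$

*(ii) The binary affine base satisfies $\Delta_{\rm o}\le\frac3{8(F-1)}$, and the projective base satisfies $\Delta_{\rm o}=2pq/F$.*

*Proof:* See Appendix F.

Since $\Gamma_3(1/2)=9/8$ and $\Gamma_3(p)=5pq$ for $p\le1/3$, optimal delivery reduces the coefficient by factors of $3$ and $5/2$, respectively. For $L\ge4$ we do not know the exact coefficient under optimal delivery, but we can bound its growth.

**Theorem 6 (Growth with the Number of Users).** *Let $N\ge L\ge3$, $p\in(0,1)$ and $\nu\triangleq\min\{p,q\}$. Every symmetric base with at most $F$ packets satisfies*

$$\Delta_{\rm o}\ge\frac\nu{2F}\sum_{\substack{2\le s\le L-1\\ s\text{ even}}}\binom Ls^{1/2}(1-\nu)^{s-1}-O(F^{-5/4}).$$

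*The coefficient of $1/F$ is at least $\nu\,(5/4)^{L/2-o(L)}$ as $L\to\infty$.*

*Proof:* See Appendix G.

Theorem 6 shows that no symmetric base can avoid a coefficient that is exponential in $L$, like the one in Theorem 2.

## VII. Conclusion

In this paper, we studied the best cache content base for decentralized coded caching with uncoded placement and a fixed number $L\ge3$ of users. We showed that the optimal penalty is $F^{-1+o(1)}$ for every $M/N\in(0,1)$, and $\Theta(1/F)$ when $M/N$ has a prime power denominator. Among symmetric bases, we showed that binary affine and projective hyperplanes attain the optimal coefficient at their cache sizes, under XOR delivery for all $L$ and under optimal delivery for $L=3$. It remains open whether a logarithmic factor is needed at other cache sizes, such as $M/N=1/6$. The coefficient under optimal delivery for $L\ge4$ is also open.

## Appendix A: Proofs of Lemmas 1 and 2

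### Proof of Lemma 1

Let the $i$-th user request $W_{n_i}$. For each $i$, mark the packets of $W_{n_i}$ missed by all users in $\pi[i]$, and fix the values of all unmarked packets. The cache of the $i$-th user contains marked packets only from $W_{n_1},\dots,W_{n_{i-1}}$. By induction on $i$, the message determines that cache, and hence $W_{n_i}$. The message therefore determines all marked packets, whose total size is $\sum_im^{n_i}_{\pi[i]}$. ∎

### Proof of Lemma 2

The identity $m_S=\sum_{J\cap S=\emptyset}w_J$ holds formally in (3). It gives $T_\pi=\sum_{U\ne\emptyset}w_{U\setminus\{l\}}$, where $l$ is the first user of $U$ in $\pi$. Hence $\Psi_{\rm x}\ge\Psi_{\rm o}\ge0$, and

$$\Psi_{\rm x}=\sum_{U\ne\emptyset}\Big(\max_{l\in U}w_{U\setminus\{l\}}-\frac1{|U|}\sum_{l\in U}w_{U\setminus\{l\}}\Big). \tag{7}$$

The coefficients of $k_\emptyset$ and $k_{\mathcal L}$ in $w_J$ depend only on $|J|$, so they cancel in both functions. Both are therefore maxima of linear forms in $\mathbf k$.

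First, we compute $\Psi_{\rm o}(\theta\mathbf e_S)$. The coefficient of $k_S$ in $T_\pi$ is $\sum_{i:S\subseteq\pi[i]}q^{i-s}$. Its maximum, minimum and average over $\pi$ are $\omega_s+q^{L-s}$, $q^{L-s}$ and $\beta_s+q^{L-s}$. Thus $\Psi_{\rm o}(\theta\mathbf e_S)$ equals $(\omega_s-\beta_s)\theta$ for $\theta\ge0$ and $\beta_s|\theta|$ for $\theta\le0$, as claimed.

Next, we compute $\Psi_{\rm x}(\theta\mathbf e_S)$. Let $a=|U\cap S|$ and $b=|U\setminus S|$. By (3), the term in $\theta$ of $w_{U\setminus\{l\}}$ is

$$-(-1)^a\theta\,p^bq^{L-s-b}\ \text{ if }l\in S,\qquad (-1)^a\theta\,p^{b-1}q^{L-s-b+1}\ \text{ if }l\notin S.$$

The sets with $b=0$ contribute $q^{L-s}\theta$ in total. For the other sets, we use $\sum_{b\ge1}\binom{L-s}bp^{b-1}q^{L-s-b}=\omega_s$. Those with $U\cap S=\emptyset$ contribute $\omega_sq\theta$. Each nonempty value of $U\cap S$ contributes $\omega_s\max\{-(-1)^ap\theta,(-1)^aq\theta\}$.

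The set $S$ has $2^{s-1}$ odd subsets and $2^{s-1}-1$ nonempty even subsets. The sets with $b\ge1$ therefore give $2^{s-1}\omega_s\theta$ for $\theta\ge0$, and $(2^{s-1}-1)\omega_s|\theta|$ for $\theta\le0$. Adding $q^{L-s}\theta$ and subtracting $(\beta_s+q^{L-s})\theta$ gives (5).

Finally, the term $i=s$ gives $\beta_s\ge\binom Ls^{-1}$. On $s\le i\le L-1$, the ratio $\binom is/\binom Ls$ is increasing with average $1/(s+1)$, while $q^{i-s}$ is decreasing. Chebyshev's sum inequality gives $\beta_s\le\omega_s/(s+1)$. ∎

## Appendix B: Proof of Lemma 3

Let $\delta\triangleq\mathbb E[\bar T]-R_\infty+\mathbb E[\Psi]\ge0$. We may assume $\delta\le P(pq)/F$, since otherwise there is nothing to prove. All sets $S,S'$ below are nonempty proper subsets of $\mathcal L$, and $s=|S|$. Define

$$\kappa(x,y)\triangleq\mathbb E[f_1(x)f_1(y)],\qquad\kappa(x,y,z)\triangleq\mathbb E[f_1(x)f_1(y)f_1(z)].$$

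Because the users are independent,

$$\mathbb E[k_S^2]=\sum_{x,y}\mu_x\mu_y\kappa(x,y)^s,\qquad\mathbb E[k_S^3]=\sum_{x,y,z}\mu_x\mu_y\mu_z\kappa(x,y,z)^s. \tag{8}$$

**Step 1: every moment is small on average.** We have $\mathbb E[T_\pi]\ge R_\infty$ for every $\pi$, and $\mathbb E[\max_\pi T_\pi]\le R_\infty+\delta$. Hence $\mathbb E|T_\pi-T_{\pi'}|\le2\delta$ for any two orderings.

Take $i\in S$ and $j\notin S$. Choose $\pi$ with $\pi[s]=S$, with $i$ in position $s$ and $j$ in position $s+1$, and let $\pi'$ exchange these two users. This gives $\mathbb E|m_S-m_{S\cup\{j\}\setminus\{i\}}|\le2\delta$.

Let $\mathbb E_i$ denote the average over the content of user $i$ alone. Averaging over user $j$ inside the absolute value gives $\mathbb E|m_S-\mathbb E_im_S|\le2\delta$. The operators $\mathbb E_i$ are commuting $L^1$ contractions, so telescoping over $i\in S$ gives $\mathbb E|m_S-\mathbb E[m_S]|\le2s\delta$. We also have $0\le\mathbb E[m_S]-q^s\le\mathbb E[\bar T]-R_\infty\le\delta$. Since $k_S=\sum_{\emptyset\ne S'\subseteq S}(-q)^{s-|S'|}(m_{S'}-q^{|S'|})$, we obtain

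$$\mathbb E|k_S|\le C\delta. \tag{9}$$

**Step 2: two moments are rarely large together.** Let $S\ne S'$. Exchanging them if necessary, pick $j\in S'\setminus S$. Given the other users' contents, $k_S$ is fixed and $k_{S'}=\sum_x\mu_xh(x)f_j(x)$ with $|h|\le1$. By the Cauchy–Schwarz inequality, (8), (9) and $|k_{\{1,2\}}|\le1$,

$$\mathbb E_j[k_{S'}^2]\le\sum_{x,y}\mu_x\mu_y|\kappa(x,y)|\le\big(\mathbb E[k_{\{1,2\}}^2]\big)^{1/2}\le C\delta^{1/2}.$$

Therefore

$$\mathbb E|k_Sk_{S'}|\le C\delta^{1/4}\,\mathbb E|k_S|\le C\delta^{5/4}. \tag{10}$$

**Step 3: a pointwise inequality.** Put $\varphi_s(\theta)\triangleq\lambda_s\theta^2+\rho_s\theta^3$ and $\varphi_1\triangleq0$. We show that every placement satisfies

$$\Psi(\mathbf k)\ge\sum_S\varphi_{|S|}(k_S)-C\sum_{S\ne S'}|k_Sk_{S'}|. \tag{11}$$

Let $S$ maximize $|k_S|$, and let $\varepsilon\triangleq\max_{S'\ne S}|k_{S'}|$. The terms with $S'\ne S$ sum to at most $C\varepsilon^2\le C\varepsilon|k_S|$. It therefore suffices to prove $\Psi(\mathbf k)\ge\varphi_s(k_S)-C\varepsilon|k_S|$. This is trivial for $s=1$, so let $s\ge2$.

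Consider the fraction of a file that is stored by $a$ given users of $S$ and missed by the other users of $S$. It is nonnegative, and it equals $p^aq^{s-a}+(-1)^ak_S+O(\varepsilon)$. Hence the point $\theta\in I_s$ nearest to $k_S$ satisfies $|\theta-k_S|\le C\varepsilon$, and $|\theta|\le|k_S|$ because $0\in I_s$. It follows that $\varphi_s(k_S)\le\varphi_s(\theta)+C\varepsilon|k_S|$.

If $\varphi_s(\theta)\le0$, we are done, since $\Psi\ge0$. Otherwise, let $t\triangleq\varphi_s(\theta)/\Psi(\theta\mathbf e_S)$. Condition (a) gives $0<t\le1$. Lemma 2 gives $\Psi(\theta\mathbf e_S)\ge\beta_s|\theta|$, so $t\le C|k_S|$. Since $\Psi$ is nonnegative and Lipschitz,

$$\Psi(\mathbf k)\ge t\,\Psi(\mathbf k)\ge t\big(\Psi(\theta\mathbf e_S)-C\varepsilon\big)\ge\varphi_s(\theta)-C\varepsilon|k_S|.$$

This proves (11).

**Step 4: the diagonal terms.** We take expectations in (11) and use (8) and (10), which gives

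$$\delta\ge\sum_{x,y}\mu_x\mu_yP(\kappa(x,y))+\sum_{x,y,z}\mu_x\mu_y\mu_zQ(\kappa(x,y,z))-C\delta^{5/4}.$$

Since $f_1\in\{p,-q\}$, we have $\kappa(x,y)\ge-pq$ and $|\kappa(x,y,z)|\le\max\{p,q\}^3$. By (b), (c) and $\lambda_s\ge0$, every term of both sums is nonnegative. We keep only the terms $x=y$ of the first sum.

From $f_1^2=pq+(p-q)f_1$ and (9), we get $\sum_x\mu_x\kappa(x,x)\ge pq-C\delta$. By the Cauchy–Schwarz and Jensen inequalities, for $s\ge2$,

$$\sum_x\mu_x^2\kappa(x,x)^s\ge\frac1F\Big(\sum_x\mu_x\kappa(x,x)^{s/2}\Big)^2\ge\frac1F\Big(\sum_x\mu_x\kappa(x,x)\Big)^s\ge\frac{(pq)^s-C\delta}F .$$

Thus $\delta\ge P(pq)/F-C\delta/F-C\delta^{5/4}$. The lemma follows from $\delta\le P(pq)/F$. ∎

## Appendix C: Proofs of Theorems 1 and 3

### Proof of Theorem 1

Let $b_{n,x}\triangleq\Pr[x\in B_1^n]$, and write $\overline u\triangleq\frac1N\sum_{n,x}\mu_xu_{n,x}$ for the average over the library. The memory constraint gives $\overline b\ge q$, and hence $\overline{b^i}\ge q^i$.

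We apply Lemma 1 to the orderings $(1,2,3,4,\dots,L)$ and $(1,3,2,4,\dots,L)$, with the same files $n_1,\dots,n_L$. The two bounds differ by $Z_{n_2}$, where $Z_n\triangleq m^n_{\{1,2\}}-m^n_{\{1,3\}}$. The larger bound equals their mean plus $|Z_{n_2}|/2$. Averaging over the placement and over all tuples of distinct files gives

$$\Delta_{\rm o}\ge\sum_{i=1}^L\big(\overline{b^i}-q^i\big)+\frac1{2N}\sum_n\mathbb E|Z_n|. \tag{12}$$

Fix $n$, and let $V(x,y)$ be the covariance of $\mathbf 1[x\in B_1^n]$ and $\mathbf 1[y\in B_1^n]$. Since $|Z_n|\le1$ and $V$ is positive semidefinite,

$$\begin{aligned}\tfrac12\mathbb E|Z_n|\ge\tfrac12\mathbb E[Z_n^2]&=\sum_{x,y}\mu_x\mu_y\big(V(x,y)+b_{n,x}b_{n,y}\big)V(x,y)\\&\ge\sum_x\mu_x^2V(x,x)^2\ge\frac1F\Big(\sum_x\mu_xb_{n,x}(1-b_{n,x})\Big)^2 .\end{aligned}$$

Let $\varepsilon\triangleq\overline{b^2}-q^2\ge0$. Then $\overline{b(1-b)}\ge\max\{pq-\varepsilon,0\}$, so its square is at least $p^2q^2-\varepsilon$. By (12) and Jensen's inequality over $n$,

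$$\Delta_{\rm o}\ge\varepsilon+\frac{p^2q^2-\varepsilon}F\ge\frac{p^2q^2}F.\qquad∎$$

### Proof of Theorem 3

For both placements, the law of $Z_n$ does not depend on $n$, so (12) gives $\Delta_{\rm o}\ge\frac12\mathbb E|Z_1|$.

(i) The variables $Fm^1_{\{1,2\}}$ and $Fm^1_{\{1,3\}}$ are independent and hypergeometric, each with variance $p^2q^2F^2/(F-1)$. By the central limit theorem for the hypergeometric law, $\sqrt F\,Z_1$ converges in distribution to $\mathcal N(0,2p^2q^2)$. Fatou's lemma gives $\liminf\sqrt F\,\mathbb E|Z_1|\ge2pq/\sqrt\pi$.

(ii) In [5], the packets are the $pK$-subsets of $\{1,\dots,K\}$, and content $k$ stores those containing $k$. Thus $m_{\{1,2\}}$ equals $q$ if users 1 and 2 draw the same content, and $q-pqK/(K-1)$ otherwise. With probability $2(K-1)/K^2$, exactly one of users 2 and 3 draws the same content as user 1. Hence $\frac12\mathbb E|Z_1|=pq/K$. The second inequality follows from $F\ge(1/p)^{pK}$. ∎

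## Appendix D: Proofs of Theorem 2 and Corollary 1

### Proof of Theorem 2

Write $\mathbf 1[z\notin I]-q=\sum_{\xi\ne0}\hat g(\xi)\chi(\xi z)$, so that $\sum_{\xi\ne0}|\hat g(\xi)|=\Lambda$. Let user $l$ draw $(v_l,c_l)$. By the orthogonality of characters,

$$k_S=\sum_{\xi\in(\mathbb F_r\setminus\{0\})^S}\mathbf 1\Big[\sum_{l\in S}\xi_lv_l=0\Big]\prod_{l\in S}\hat g(\xi_l)\chi(\xi_lc_l). \tag{13}$$

Each indicator vanishes if $s=1$, and has mean at most $1/(F-1)$ otherwise. Hence $k_S=0$ for $s=1$, and $\mathbb E|k_S|\le\Lambda^s/(F-1)$. The uniform shifts $c_l$ give $\mathbb E[k_S]=0$. By (4), subadditivity and (5),

$$\Delta_{\rm x}=\mathbb E[\Psi_{\rm x}(\mathbf k)]\le\sum_S\mathbb E[\Psi_{\rm x}(k_S\mathbf e_S)]\le\frac{G(\Lambda)}{F-1}.$$

The second bound of the theorem uses $\omega_s\le1/p$.

Parseval's identity gives $\sum_{\xi\ne0}|\hat g(\xi)|^2=pq$, so $\Lambda\le\sqrt{(r-1)pq}$. For an interval modulo an odd prime, take $\chi(z)=e^{2\pi\mathrm iz/r}$. Then $|\hat g(\xi)|\le1/(r|\sin(\pi\xi/r)|)\le1/(2|\xi|)$ for $0<|\xi|<r/2$. Hence $\Lambda\le\sum_{\xi=1}^{(r-1)/2}1/\xi\le\ln r$. ∎

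### Proof of Corollary 1

The lower bound is Theorem 1. If $p=a/r$ for a prime power $r$, take $D=\lfloor\log_rF\rfloor$. Then $r^D>F/r$ and $\Lambda$ does not depend on $F$, so Theorem 2 gives $O(1/F)$.

For general $p$ and large $F$, Bertrand's postulate gives an odd prime $r\in(F/2,F]$. Take $D=1$ and an interval $I$ of length $\lfloor pr\rfloor$. This uses a normalized cache size $p'\in(p-1/r,p]$, which increases (1) by at most $L^2/r$. Since $\omega_s\le L$ and $G$ has degree $L-1$, Theorem 2 at $p'$ adds $O((\ln F)^{L-1}/F)$. ∎

## Appendix E: Proof of Theorem 4

### Positivity of $G$ and $H$

Both polynomials have nonnegative coefficients, so both are nonnegative for $y\ge0$.

First, we show that $G\ge0$ on $[-q,0]$. Let $\phi(y)\triangleq\sum_{s=2}^L\binom Ls(1-q^{L-s})y^s$, so that $2pG(y)=\phi(2y)-\phi(y)$. For $-2q\le y\le0$ and $t\ge q$, we have $|t+y|\le t$. Hence

$$\phi'(y)=L(L-1)\int_q^1\big((t+y)^{L-2}-t^{L-2}\big)\,dt\le0 .$$

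Thus $\phi$ is nonincreasing on $[-2q,0]$, and the claim follows.

Next, we show that $H(y)\ge0$ for $y\ge-1/2$ when $p=1/2$. In this case,

$$H(y)=\sum_{s=2}^L\Big(\binom Ls-\sum_{i=s}^L\binom is2^{s-i}\Big)y^s .$$

This is $(1+y)^L-\sum_{i=2}^L(\frac12+y)^i$ with its constant and linear terms removed. We apply the identity

$$(c+y)^i-c^i-ic^{i-1}y=y^2\sum_{j=0}^{i-2}(i-1-j)c^{i-2-j}(c+y)^j$$

with $c=1$ and $c=1/2$, and obtain

$$H(y)=y^2\sum_{j=0}^{L-2}\Big((L-1-j)(1+y)^j-\big(\tfrac12+y\big)^j\sum_{t=1}^{L-1-j}t\,2^{1-t}\Big).$$

Every summand is nonnegative, because $t\,2^{1-t}\le1$ and $0\le\frac12+y\le1+y$.

### Proof of Statement (i)

By (4), it suffices to apply Lemma 3 with $\Psi=\Psi_{\rm x}$.

First, let $p=1/2$. Take $\lambda_s=2^{s-1}(2^s-1)\omega_s$ and $\rho_s=4^s\eta_s$. For $\theta\in I_s$, (6) gives $u\triangleq2^s|\theta|\le1$, and (5) gives

$$\Psi_{\rm x}(\theta\mathbf e_S)-\lambda_s\theta^2-\rho_s\theta^3=|\theta|(1-u)\Big(\frac{(2^s-1)\omega_s}2+\operatorname{sgn}(\theta)\,\eta_s(1+u)\Big).$$

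This is nonnegative since $0\le2\eta_s\le\omega_s$, so (a) holds. We have $P(z)=G(2z)$ and $Q(z)=H(4z)$, so (b) and (c) follow from the positivity shown above. By the binomial theorem,

$$P(1/4)=G(1/2)=\sum_{s=2}^{L-1}\binom Ls(1-2^{-s})(1-2^{s-L})=\Gamma_L(1/2).$$

Next, let $p\le1/3$. Take $\lambda_s=\sigma_s/(p^{s-1}q)$ and $\rho_s=0$, so that (c) is trivial. For $\theta\in I_s$, consider two cases.

1. If $(-1)^s\theta\ge0$, then $\Psi_{\rm x}(\theta\mathbf e_S)=\sigma_s|\theta|$, and (6) gives $\lambda_s\theta^2\le\sigma_s|\theta|$.
2. If $(-1)^s\theta<0$, then (6) gives $\lambda_s\theta^2\le(p/q)\sigma_s|\theta|\le\sigma_s|\theta|/2$. Also, $\sigma_s/2\le2^{s-2}\omega_s\le(2^{s-1}-1)\omega_s$, and $\Psi_{\rm x}(\theta\mathbf e_S)\ge(2^{s-1}-1)\omega_s|\theta|$.

Thus (a) holds. We have $P(z)=\frac pq\big(G(z/p)+H(-z/p)\big)$. For $-pq\le z\le0$, we have $z/p\in[-q,0]$ and $-z/p\ge0$, so (b) holds. Finally, $P(pq)=\Gamma_L(p)$.

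### Proof of Statement (ii)

For the binary affine base, $\Lambda=1/2$, and the claim is Theorem 2.

For the projective base, $\Delta_{\rm x}=\mathbb E[\Psi_{\rm x}]$. Consider an auxiliary placement on the packet set $\mathbb F_r^D$, in which user $l$ stores $\{x:\langle v_l,x\rangle=0\}$. Its normalized cache size is $p_0=1/r$. Let $q_0=1-p_0$, and mark its quantities with a tilde.

Every user stores the zero vector, so $w_J=\frac{r^D}{r^D-1}\tilde w_J$ for $J\ne\mathcal L$. By (7), $\Psi_{\rm x}=\frac{r^D}{r^D-1}\tilde\Psi_{\rm x}$. Formula (13) applies to the auxiliary placement, with $c_l=0$ and $\hat g(\xi)=-1/r$. It gives $\tilde k_S=0$ for $s=1$, and in general

$$(-1)^s\tilde k_S\ge0,\qquad\mathbb E|\tilde k_S|\le\frac{q_0^s}{r^D-1}=\frac{p_0q_0^{s-1}}F .$$

Subadditivity and (5) now give $\Delta_{\rm x}\le\frac{r^D}{r^D-1}\,\Gamma_L(p_0)/F$. On $(0,1/3]$, the function $\Gamma_L$ is a polynomial, and $|p-p_0|\le1/F$ by (2). The claim follows. ∎

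## Appendix F: Proof of Theorem 5

### Proof of Statement (i)

For $L=3$, we have $\omega_2=1$ and $\beta_2=1/3$. Thus $\Psi_{\rm o}(\theta\mathbf e_S)=|\theta|/2+\theta/6$ for $|S|=2$. We apply Lemma 3, in which (b) and (c) are automatic when $\rho_2\ge0$.

For $p=1/2$, take $\lambda_2=2$ and $\rho_2=8/3$. With $u=4|\theta|\le1$, the slack in (a) is $|\theta|(1-u)\big(\frac12\pm\frac{1+u}6\big)\ge0$. Here $P(1/4)=3/8$.

For $p\le1/3$, take $\lambda_2=2/(3pq)$ and $\rho_2=0$. Condition (a) holds on $[-p^2,pq]$ because $p/q\le1/2$. Here $P(pq)=2pq$.

### Proof of Statement (ii)

First, we show that the load $\max_\pi T_\pi$ is achievable whenever the three contents have equal size and two of the three values $m_{\{i,j\}}$ coincide. We omit braces in the subscripts, and assume $m_{13}=m_{23}$. Then $w_1=w_2$. The equal sizes give $w_{13}=w_{23}$ and $w_{12}-w_{13}=w_3-w_1\triangleq\theta$. Moreover,

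$$\max_\pi T_\pi=3w_\emptyset+w_1+w_3+w_{13}+\max\{w_1,w_3\}. \tag{14}$$

The server first sends each XOR truncated to the length of its shortest term. This costs $3w_\emptyset+w_1+2\min\{w_1,w_3\}+\min\{w_{12},w_{13}\}$. Each piece still undelivered has size $|\theta|$, and two more messages on these remainders complete the delivery.

1. If $\theta\ge0$, the server sends $W_{d_1,3}\oplus W_{d_3,12}$ and $W_{d_2,3}$.
2. If $\theta<0$, the server sends $W_{d_3,1}\oplus W_{d_1,23}$ and $W_{d_3,2}\oplus W_{d_2,13}$.

In both cases, the total load equals (14).

Next, we check that this applies to both bases. Two binary affine contents are equal, are complementary, or share a quarter of the packets. Any two distinct projective contents have the same overlap. In both bases, two of the three overlaps therefore always coincide, and $\Delta_{\rm o}=\mathbb E[\Psi_{\rm o}]$.

For the binary affine base, Appendix D and subadditivity give $\mathbb E[\Psi_{\rm o}]\le\frac32\mathbb E|k_{12}|\le\frac3{8(F-1)}$.

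For the projective base, $k_{12}=pq$ with probability $1/F$. Since $\mathbb E[k_{12}]=0$, its other value is $-pq/(F-1)$. Hence $\Psi_{\rm o}=\frac23\cdot\frac{pqF}{F-1}$ when exactly two users draw the same content, and $\Psi_{\rm o}=0$ otherwise. This event has probability $3(F-1)/F^2$, so $\Delta_{\rm o}=2pq/F$. ∎

## Appendix G: Proof of Theorem 6

Let $a_s\triangleq\nu^{s-1}(1-\nu)$ and $\epsilon_s\triangleq\binom Ls^{-1/2}\le1/\sqrt3$. We apply Lemma 3 with $\Psi=\Psi_{\rm o}$. For even $s$, take $\lambda_s=\epsilon_s/(2a_s)$ and $\rho_s=1/(4a_s^2)$. For odd $s$, take $\lambda_s=\rho_s=0$. Conditions (b) and (c) hold because only even powers occur.

To check (a), let $s$ be even and $\theta\in I_s$. By (6), $u\triangleq|\theta|/a_s\le1$. For $\theta\ge0$, Lemma 2 gives

$$\lambda_s\theta^2+\rho_s\theta^3\le\Big(\frac{\epsilon_s}2+\frac14\Big)\theta\le\frac23\theta\le(\omega_s-\beta_s)\theta .$$

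For $\theta<0$, it gives

$$\lambda_s\theta^2+\rho_s\theta^3=|\theta|\Big(\frac{\epsilon_su}2-\frac{u^2}4\Big)\le\frac{\epsilon_s^2}4|\theta|\le\beta_s|\theta| .$$

Thus (a) holds, and $P(pq)$ is the stated coefficient. Since $1-\nu\ge1/2$, each term of this coefficient is at least $\nu\big(\binom Ls4^{-s}\big)^{1/2}$. For an even $s$ nearest to $L/5$, Stirling's formula gives $\binom Ls4^{-s}=(5/4)^{L-o(L)}$. ∎
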